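# The Shortest Summary for a Generic Linear Recurrent Embedding: A Low-Distortion Coding Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—A summary is judged by the embedding that a given model assigns to it, so there is no codebook to design. We prove a coding theorem under this restriction for almost every stable linear recurrent model. The texts are long and come from a stationary ergodic source of full support. The alphabet size $q$ and the embedding dimension $m$ satisfy $q\ge\max\{20000,e(m+1)\}$. As the squared-error distortion $D$ tends to zero, the shortest summary has $(\kappa/2+o(1))\log_q(1/D)$ tokens. The constant $\kappa$ is given by water-filling over the decay rates of the model and does not depend on the source. For sources with at least two bits of entropy per token, we also determine exactly when the summarizer rate-distortion function of Arda and Yener is achievable in this limit.

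## I. Introduction

In classical lossy compression, the designer chooses what each codeword means. A summarizer has no such freedom, because its output is read by a model that was fixed beforehand. Whether information-theoretic limits can still be met is a basic question for summarization and prompt compression.

Arda and Yener [1] introduce a summarizer rate-distortion function and approximate it for the squared distance between embeddings. They give no achievability theorem, and they observe that their Gaussian approximation deteriorates at low distortion. Reference [2] expresses the optimum for a fixed decoder as a linear program, whose size is exponential in the prompt length. Reference [3] asks which optimal compaction budgets remain attainable when the interpreter is a language model. The difficulty is that a model with a fixed number of parameters determines exponentially many reproduction points, so the usual random coding argument does not apply.

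The closest mathematical work concerns iterated function systems. The Kaplan–Yorke formula [4] gives the dimension of typical self-affine sets and measures when the matrices have norm below $1/2$ [5]–[7]. Such dimensions govern the number of *bits* needed to describe a state [8], [9]. Approximation by *words* is studied by Baker [10]. Under transversality assumptions, he obtains Khintchine-type rates for Lebesgue-typical targets along infinitely many word lengths. We seek only the leading constant, and we assume a large alphabet. However, our target is the embedding of a text, which moves with the parameters and may be confined to a Lebesgue-null set. We also treat every small accuracy and arbitrarily slow forgetting.

In this work, we determine the optimal low-distortion summary length for almost every stable linear recurrence, the basic layer of state-space models [11], assuming a large alphabet and an ergodic source of full support. An asymptotically optimal summary copies the most recent tokens and rewrites the older ones. We then compare its length with both curves of [1]. The main external tool is a Kakeya-type estimate of Zahl [12]. The proof gives no efficient summarizer, and it does not cover gated recurrences or transformers.

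## II. Problem Setup

Let $\mathcal A$ be an alphabet of $q$ tokens. Logarithms and entropies are in base $q$, and $\ell(s)$ is the length of a string $s$. Strings are indexed backward in time, so $s_0$ is the token read last. We write $s_{<j}=(s_0,\dots,s_{j-1})$ and $s_{\ge j}$ for the remainder. The cylinder $[w]$ consists of the strings with $s_{<\ell(w)}=w$. Two strings *first differ* at the smallest index where they disagree. Positive constants $c,C$ may change from line to line.

**Definition 1.** A *reader* is a triple $(M,v,b)$, where $M\in\mathbb R^{m\times m}$ has spectral radius below one, $v:\mathcal A\to\mathbb R^m$, and $b\in\mathbb R^m$. It starts in state $b$ and performs $x\mapsto Mx+v(a)$ on reading $a$. The embedding of $s$ is
$$\mathbf E_s=\sum_{j<\ell(s)}M^jv(s_j)+M^{\ell(s)}b.\tag{1}$$
The last term is absent for infinite strings. "Almost every reader" refers to Lebesgue measure on these parameters.

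The source is a stationary ergodic process $\mathbf T=(T_0,T_1,\dots)$ with entropy rate $h\le1$. It has *full support* if every finite string has positive probability. For a distortion level $D$, put $L=\frac12\log(1/D)$. The text is $T=\mathbf T_{<N}$. Throughout, the reader and source are fixed, while $D\to0$ and $N/L\to\infty$.

**Definition 2.** Over all kernels $p_{S|T}$ with $\ell(S)\le N$ and $\mathbb E\|\mathbf E_T-\mathbf E_S\|^2\le D$, let
$$R^*(D)=\frac1N\min\mathbb E[\ell(S)],\qquad R_S(D)=\frac1N\min I(T;S).\tag{2}$$
For an individual string $t$, let $k_\epsilon(t)=\min\{\ell(s):\|\mathbf E_s-\mathbf E_t\|\le\epsilon\}$.

Thus $R^*$ is the optimal rate and $R_S$ is the function of [1]. Summarizing several independent texts jointly does not lower $R^*$, since averaging the marginal kernels preserves expected length and distortion.

List the real eigenvalues of $M$, and one eigenvalue from each conjugate pair, as $\lambda=(\lambda_1,\dots,\lambda_r)$. We call these *modes*. Mode $i$ has dimension $m_i=1$ if it is real and $m_i=2$ otherwise. Its decay rate is $\chi_i=\log(1/|\lambda_i|)$.

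**Definition 3.** For $x\ge0$, let
$$\kappa(x)=\min_{u\ge0}\Big\{ux+\sum_im_i(1-u\chi_i)^+\Big\}
=\max\Big\{\sum_i\alpha_i:\ 0\le\alpha_i\le m_i,\ \sum_i\alpha_i\chi_i\le x\Big\}.\tag{3}$$

The two expressions agree by linear programming duality. The maximum fills the slowest modes first, so $\kappa(x)$ is the Kaplan–Yorke dimension at entropy $x$.

**Example 1.** Let $q=2^{16}$ and $h=0.275$, or $4.4$ bits per token. Take four real modes with decay rates close to $0.01$, $0.04$, $0.45$ and $1$. Keeping the last $j$ tokens leaves an error $O(q^{-j\chi_i})$ in mode $i$, so this bound guarantees distortion $D$ with about $100L$ tokens. In comparison, $\kappa(1)\approx3.5$ and $\kappa(h)\approx2.5$.

The proofs use diagonal coordinates. For almost every $M$, the eigenvalues are simple and nonzero, and no ratio of two of them is a root of unity. We assume this throughout. Near such a matrix the eigenvalue map is a submersion, so null sets of $\lambda$ pull back to null sets of $M$. For fixed $M$, a change of basis preserves null sets of $(v,b)$ and changes distances by bounded factors. We may therefore take $M=\operatorname{diag}(\lambda)$ on $\prod_i\mathbb K_i$, where $\mathbb K_i$ is $\mathbb R$ or $\mathbb C$.

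To identify null sets, we give the real coordinates of $(v,b)$ independent standard normal laws, with expectation $\mathbb E_v$. With $\mathbf 1_a\in\mathbb R^{\mathcal A}$ the unit vector of token $a$, define
$$G_s(z)=\sum_{j<\ell(s)}\mathbf 1_{s_j}z^j,\qquad \Delta_{s,t}=G_s-G_t.$$
For infinite $t$, the coordinates $\mathbf E_s^{(i)}-\mathbf E_t^{(i)}\in\mathbb K_i$ are independent, centered and isotropic Gaussians. Their variances per real dimension are
$$\|\Delta_{s,t}(\lambda_i)\|^2+|\lambda_i|^{2\ell(s)}.\tag{4}$$

## III. Fundamental Limits With a Fixed Reader

We first give a converse. We then show that slowly decaying modes can be rewritten at the full rate of the alphabet.

**Lemma 1.** *Let $q\ge e(m+1)$ and fix an infinite string $t$. For almost every reader, as $\epsilon\to0$,*
$$k_\epsilon(t)\ge\kappa(1)\log(1/\epsilon)-O(\log\log(1/\epsilon)).$$

*Proof:* See Appendix A. ∎

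**Lemma 2.** *Let $q\ge\max\{20000,e(m+1)\}$ and let the source have full support. Fix $a_i>0$ with $\sum_im_ia_i<1$. For almost every diagonal reader with $\sum_im_i\chi_i<1$, the following event has positive source probability: for every sufficiently large $k$, some $s\in\mathcal A^k$ satisfies*
$$|\mathbf E_s^{(i)}-\mathbf E_{\mathbf T}^{(i)}|\le q^{-a_ik}\quad\text{for all }i.\tag{5}$$

*Proof Sketch:* In mode $i$, a candidate $s$ succeeds when the token vectors lie near a hyperplane with normal $\Delta_{s,t}(\lambda_i)$. We show that the directions of these normals are well spread, even at scales finer than $|\lambda_i|^k$. A smoothed count of successful candidates then converges, uniformly in $t$ when averaged over readers. The limit is nonzero with positive probability for uniformly random texts. Continuity in $t$ transfers this property to any source of full support. The complete proof is in Appendices B and C. ∎

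These lemmas yield the main result.

**Theorem 1.** *Let $q\ge\max\{20000,e(m+1)\}$ and fix a stationary ergodic source of full support. For almost every reader,*
$$\lim_{\epsilon\to0}\frac{k_\epsilon(\mathbf T)}{\log(1/\epsilon)}=\kappa(1)\quad\text{almost surely}.\tag{6}$$
*Moreover, as $D\to0$ with $N/L\to\infty$,*
$$NR^*(D)=(\kappa(1)+o(1))L.\tag{7}$$

*Proof:* Lemma 1 and Fubini's theorem give the lower bound in (6).

For the upper bound, we may assume that Lemma 2 holds for every subset of modes and all rational $a_i$. Let $u$ be the largest minimizer in (3) for $x=1$. Put
$$\mathcal I=\{i:u\chi_i<1\},\qquad V=\sum_{i\in\mathcal I}m_i(1-u\chi_i),$$
so that $\kappa(1)=u+V$. If $\mathcal I$ is empty, keeping the last $\lceil uL\rceil$ tokens gives error $O(q^{-L})$, as required. Suppose it is not empty. The right derivative of the objective at $u$ is positive, which means that $\sum_{\mathcal I}m_i\chi_i<1$.

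Fix $\eta>0$ and choose rational numbers
$$a_i\ge\frac{1-u\chi_i}{(1+\eta)V}\quad(i\in\mathcal I),\qquad \sum_{\mathcal I}m_ia_i<1.$$
By Lemma 2, there are $k_0$ and a set $\mathcal G$ of positive source probability on which (5) can be met in the modes $\mathcal I$ for every $k\ge k_0$. By the ergodic theorem, the first $j\ge uL$ with $\mathbf T_{\ge j}\in\mathcal G$ is almost surely $uL+o(L)$.

Keep $\mathbf T_{<j}$, and replace $\mathbf T_{\ge j}$ by a string $s$ of length $k=\lceil(1+\eta)VL\rceil$ supplied by (5). The error is $M^j(\mathbf E_s-\mathbf E_{\mathbf T_{\ge j}})$. In a mode of $\mathcal I$, it is at most $q^{-j\chi_i-a_ik}\le q^{-L}$. In any other mode, it is at most $Cq^{-j\chi_i}\le Cq^{-L}$. The length is $(u+(1+\eta)V+o(1))L$. Letting $\eta\to0$ proves (6).

For (7), note that $\|\mathbf E_T-\mathbf E_{\mathbf T}\|=o(\sqrt D)$ uniformly. The shortest string within distance $\sqrt D$ of $\mathbf E_T$ therefore has length at most $k_{\sqrt D/2}(\mathbf T)$. Truncation bounds this by $CL$, so dominated convergence gives the upper bound. Conversely, Markov's inequality shows that every admissible summarizer has $\ell(S)\ge k_{2L\sqrt D}(\mathbf T)$ with probability at least $1-L^{-2}$. Now (6) gives the lower bound. ∎

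**Remark 1.** The limit does not depend on the source, although the exceptional set of readers may. To first order, a generic reader gains nothing from the redundancy of the language. The constant $20000$ has not been optimized.

## IV. Comparison With $R_S(D)$

We next evaluate $R_S(D)$ in the same limit. This is a dimension computation of the kind in [7], [8]. We include a proof because we need it without a bound on $\|M\|$.

**Theorem 2.** *In the setting of Theorem 1, suppose also that $h\ge2\log2$, that is, at least two bits per token. For almost every reader,*
$$NR_S(D)=(\kappa(h)+o(1))L.\tag{8}$$
*Consequently, $R^*(D)/R_S(D)\to\kappa(1)/\kappa(h)$. This limit equals one if and only if*
$$h\ge\min\{1,\ \log(1/|\det M|)\}.$$

*Proof:* Equation (8) is proved in Appendix D. The function $\kappa$ increases strictly up to $\sum_im_i\chi_i=\log(1/|\det M|)$ and equals $m$ from there on. This gives the criterion. ∎

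**Remark 2.** Under full support, the covariance of $\mathbf E_{\mathbf T}$ is nonsingular whenever the vectors $v(a)$ affinely span $\mathbb R^m$. The Gaussian approximation of [1] then predicts $mL+O(1)$ tokens. In the setting of Theorem 1, this prediction is asymptotically exact when $|\det M|\ge1/q$. Otherwise it exceeds the optimum by the factor $m/\kappa(1)$, and so it is not a lower bound.

**Remark 3.** Both theorems hold for any distortion comparable to $\|\mathbf E_t-\mathbf E_s\|^2$ up to constant factors. Since the states are bounded, this includes the KL divergence between next-token laws $\operatorname{softmax}(W\mathbf E)$, provided $W$ is injective modulo constant vectors.

**Example 1 (continued).** For a source of full support and almost every such reader, the optimum is about $3.5L$ tokens. About $L$ are copied and $2.5L$ are newly written. The function $R_S$ gives about $2.5L$, and the Gaussian approximation gives $4L$.

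## V. Conclusion

For almost every stable linear recurrence over a large alphabet, and for ergodic sources of full support, we have found the leading term of the optimal summary length at low distortion. Finding such summaries efficiently, making them read naturally, and treating nonlinear readers remain open.

## Appendix A: Proof of Lemma 1

For a nonempty set $\mathcal I$ of modes, put
$$X(\mathcal I)=\sum_{i\in\mathcal I}m_i\chi_i,\qquad \beta(\mathcal I)=\Big\lceil\frac1{2X(\mathcal I)}\Big\rceil^{-1}.$$
Then $\beta(\mathcal I)=1$ if $X(\mathcal I)\ge1$, and $\beta(\mathcal I)>X(\mathcal I)$ otherwise. Given integers $n_i\ge0$, write $n=\max_in_i$ and $\mathcal I_j=\{i:n_i>j\}$.

**Lemma 3.** *Let $q\ge e(m+1)$, and fix $\lambda$ and $K$. If $S$ is uniform on $\mathcal A^k$ with $n\le k\le\infty$, then for all vectors $y_i$,*
$$\Pr\big(\|G_S(\lambda_i)-y_i\|\le K|\lambda_i|^{n_i}\ \forall i\big)\le Cq^{-\sum_{j<n}\beta(\mathcal I_j)},\tag{9}$$
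*where $C$ depends only on $q$, $\lambda$ and $K$.*

*Proof:* We use Jensen's formula as in [13]. Let $f$ be a power series with coefficients in $\{0,\pm1\}$ and $f(0)\ne0$. If $z_1,\dots,z_d$ are distinct zeros in the unit disc and $0<\rho<1$, then $\prod_i(\rho/|z_i|)$ is at most the geometric mean of $|f|$ on $|z|=\rho$. By Parseval's identity, this mean is at most $(1-\rho^2)^{-1/2}$. Taking $\rho^2=d/(d+1)$ gives
$$\prod_i|z_i|>(e(d+1))^{-1/2}.$$

Let $p=1/\beta(\mathcal I)$. The numbers $\lambda_i^p$ for $i\in\mathcal I$, together with the conjugates of the nonreal ones, are at most $m$ distinct points. The product of their moduli is $q^{-pX(\mathcal I)}\le q^{-1/2}$, so no such $f$ vanishes at all of them. By compactness,
$$\max_{i\in\mathcal I}|f(\lambda_i^p)|\ge c\quad\text{for all such }f.\tag{10}$$

Split $[0,n)$ into at most $r$ intervals $[j_0,j_1)$ on each of which $\mathcal I_j$ is a constant set $\mathcal I$. The event in (9) implies
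$$\|G_{S_{<j_1}}(\lambda_i)-y_i\|\le C|\lambda_i|^{j_1}\quad(i\in\mathcal I).$$
Fix all tokens of index below $j_1$ except those at $j_0,j_0+p,j_0+2p,\dots$. If two completions first differ at $j$, one coordinate of the difference of their series is $z^jf(z^p)$, with $f$ as above. If both completions satisfy the last display, (10) forces $j\ge j_1-C$. Hence the display has probability at most $Cq^{-(j_1-j_0)/p}$ given $S_{<j_0}$. Multiplying over the intervals proves (9). ∎

To prove Lemma 1, fix $\lambda$ and let $(\alpha_i)$ attain the maximum defining $\kappa(1)$. By (4) and $\alpha_i\le m_i$, a given $s\in\mathcal A^k$ satisfies $\|\mathbf E_s-\mathbf E_t\|\le\epsilon$ with probability at most
$$C\epsilon^{\kappa(1)}\prod_i\big(\|\Delta_{s,t}(\lambda_i)\|+|\lambda_i|^k\big)^{-\alpha_i}.$$
Let $K$ bound all the norms $\|\Delta_{s,t}(\lambda_i)\|$. Classify $s$ by the largest integers $n_i\in[0,k]$ for which $\|\Delta_{s,t}(\lambda_i)\|\le K|\lambda_i|^{n_i}$. On each class, the product above is at most $Cq^{\sum_i\alpha_i\chi_in_i}$, and
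$$\sum_i\alpha_i\chi_in_i=\sum_{j<n}\sum_{i\in\mathcal I_j}\alpha_i\chi_i\le\sum_{j<n}\min\{1,X(\mathcal I_j)\}\le\sum_{j<n}\beta(\mathcal I_j).$$
By Lemma 3, each class contributes at most $Cq^k\epsilon^{\kappa(1)}$ to a union bound. Summing over classes and lengths gives
$$\Pr\big(k_\epsilon(t)\le k\big)\le C(k+1)^mq^k\epsilon^{\kappa(1)}.$$
For integers $L$, take $\epsilon=q^{-L}$ and $k=\lfloor\kappa(1)L-(m+2)\log L\rfloor$. These probabilities are summable. The Borel–Cantelli lemma and monotonicity in $\epsilon$ finish the proof. ∎

## Appendix B: A Non-Concentration Estimate

We use the polynomial case of [12, Theorem 1.11].

**Theorem (Zahl).** *Fix $k\ge1$, $\eta>0$, and a bounded set of real polynomials of degree at most $k$. Let $\epsilon$ be sufficiently small. Suppose a subset $\mathcal F$ has at most $R/\epsilon$ members in every $C^k[0,1]$-ball of radius $R\ge\epsilon$. Then*
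$$\int_0^1\!\!\int_{\mathbb R}\#\{f\in\mathcal F:|f(x)-y|\le\epsilon\}^{1+1/k}\,dy\,dx\le\epsilon^{1-\eta}\,\#\mathcal F.$$

The idea of deriving projection estimates from such inequalities is due to Käenmäki, Orponen and Venieri; see [12, Section 1.5].

Let $J$ be a compact real interval or a compact axis-parallel rectangle in $\mathbb C$. Suppose it lies in an open disc $\Omega$ whose closure is contained in $\{0<|z|<1\}$. Fix a set $\mathcal K$ of nonzero holomorphic maps $\Omega\to\mathbb C^q$ that is compact under locally uniform convergence. Shorter vectors are padded with zeros.

A family $(F_s)_{s\in\Sigma}$, indexed by strings of length $n$, is *separated* if $z^{-j}(F_s-F_{s'})\in\mathcal K$ whenever $s$ and $s'$ first differ at $j$. For a resolution $0\le L\le n$, put
$$\bar\chi=\max_{z\in J}\log(1/|z|),\qquad \omega(j)=\min\{1,q^{j\bar\chi-L}\}\ \ (j<n),\qquad\omega(n)=1.$$

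**Lemma 4.** *Let $(F_s)$ be separated, and suppose the strings of $\Sigma$ agree below index $j_0$. Let $\nu$ be a finite measure on $\Sigma$ with $\nu[w]\,\omega(\ell(w))\le K$ whenever $j_0\le\ell(w)\le n$. Given $\delta>0$, call $s$ crowded at $z$ if*
$$\nu\{s':\|F_s(z)-F_{s'}(z)\|\le q^{-L}\}>Kq^{\delta n}.$$
*Then $\int_J\nu\{s\text{ crowded at }z\}\,dz\le Cq^{-cn}\nu(\Sigma)$, where $c,C$ depend only on $q,\delta,J,\mathcal K$.*

*Proof:* We may assume $n$ is large. If $\omega(j_0)=1$, then $\nu(\Sigma)\le K$ and no string is crowded. Otherwise, fix $s_*\in\Sigma$, replace $F_s$ by $z^{-j_0}(F_s-F_{s_*})$, and count indices from $j_0$. The new maps are uniformly bounded near $J$. It suffices to bound crowding at distance $\epsilon=q^{j_0\bar\chi-L}\in[q^{-n},1)$. In the new indexing, $\omega(j)=\min\{1,\epsilon q^{j\bar\chi}\}$, except that $\omega=1$ on complete strings.

*Reduction to polynomials.* By compactness and the identity theorem, there is $k_0\ge1$ such that $\max_{i\le k_0}\|g^{(i)}(z)\|\ge c$ for all $g\in\mathcal K$ and $z\in J$. By Taylor's theorem, $\sup\|g\|\ge c\tau^{k_0}$ on every sufficiently short horizontal segment of length $\tau$ in $J$.

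Cut $J$ into such segments with $\tau\asymp q^{-\delta n/(2k_0)}$, and parametrize one as $z_0+\tau x$, $0\le x\le1$. Choose a constant $k_1$ with $\tau^{k_1+1}=o(\tau^{k_0}q^{-n})$. Let $P_{s,0},\dots,P_{s,2q-1}$ be the real coordinates of the degree-$k_1$ Taylor polynomial of $F_s(z_0+\tau x)$, and set
$$f_s(x)=\sum_ix^{i(k_1+1)}P_{s,i}(x).$$
These polynomials have bounded coefficients and degree at most $k=2q(k_1+1)$. They satisfy:

- If $s,s'$ first differ at an index $j$ with $\omega(j)<1$, then $\|f_s-f_{s'}\|_{C^k}\ge c_1\tau^{k_0}q^{-j\bar\chi}$.
- If $\|F_s-F_{s'}\|\le\epsilon$ at $z_0+\tau x$, then $|f_s(x)-f_{s'}(x)|\le\rho:=C\epsilon$.

*Sampling.* Lay half-open intervals of lengths $\nu(s)\le K$ end to end in lexicographic order. Select the strings whose intervals meet a uniformly shifted copy of $K\mathbb Z$. Each $s$ is selected with probability $\nu(s)/K$, and $[w]$ contains at most $\lceil1/\omega(\ell(w))\rceil$ selected strings.

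Suppose a ball of radius $R$ contains the polynomials of at least two selected strings. Let $j$ be the first index at which these strings do not all agree. Then $\omega(j)<1$, so $2R\ge c_1\tau^{k_0}q^{-j\bar\chi}$. Their number is therefore at most
$$2q^{-j\bar\chi}/\epsilon\le R/\epsilon',\qquad\text{where }\epsilon'=c_1\tau^{k_0}\epsilon/4.$$
Thus Zahl's theorem applies to every sample at scale $\epsilon'$.

*Averaging.* Put $\Phi_R(x,y)=\nu\{s:|f_s(x)-y|\le R\}$. Since $\Phi_{\epsilon'}$ is $K$ times the expected sample count, convexity gives
$$\iint\Phi_{\epsilon'}^{1+1/k}\le(\epsilon')^{1-\eta}K^{1/k}\nu(\Sigma).$$
The function $\Phi_{2\rho}$ is bounded by a sum of $O(\rho/\epsilon')$ vertical translates of $\Phi_{\epsilon'}$. Also, $\Phi_\rho(x,f_s(x))\le\Phi_{2\rho}(x,y)$ whenever $|y-f_s(x)|\le\rho$. Hence
$$\sum_s\nu(s)\int_0^1\Phi_\rho(x,f_s(x))^{1/k}dx\le\frac1{2\rho}\iint\Phi_{2\rho}^{1+1/k}\le C(\epsilon')^{-\eta}\Big(\frac{K\rho}{\epsilon'}\Big)^{1/k}\nu(\Sigma).$$
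Here $\rho/\epsilon'=O(q^{\delta n/2})$ and $\epsilon'\ge cq^{-(1+\delta)n}$. By Markov's inequality, the average crowded mass on the segment is at most
$$Cq^{\eta(1+\delta)n-\delta n/(2k)}\nu(\Sigma).$$
Choose $\eta$ small and average over the segments. ∎

One application of Lemma 4 yields at most one real dimension per mode. To obtain more, we reveal the tokens in layers.

Let $\mathcal P_0,\dots,\mathcal P_\Gamma$ be successively finer partitions of $\mathcal A$, from the trivial partition to singletons. Write $s^g$ for the string of $\mathcal P_g$-classes of $s$. For $F\in\mathbb C^{\mathcal A}$, write $F^g$ for its vector of sums over these classes. Fix $h_1,\dots,h_\Gamma\ge0$ with sum $h_*>0$. For a probability measure $\nu$ on $\Sigma\subset\mathcal A^n$, call $s$ *typical* if
$$\nu(s^g_{<j}\mid s^{g-1})\le q^{-h_gj+\delta n}\quad\text{for all }g\ge1,\ j\le n.\tag{11}$$
From now on, $J=\prod_iJ_i$ is a box of eigenvalues, with $\Omega_i$ and $\bar\chi_i$ as above.

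**Lemma 5.** *Suppose that, for $g\ge1$, the map $F_s^g$ depends only on $s^g$. Suppose also that, for each fixed $s^{g-1}$, these maps form a separated family on every $\Omega_i$. Let $\alpha_i\ge0$ satisfy*
$$\alpha_ih_g\le h_*\ \text{ for all }i,g,\qquad\sum_i\alpha_i\bar\chi_i\le h_*.$$
*Then there are sets $\Sigma_\lambda$ of typical strings with $\int_J\nu\{s\text{ typical},\ s\notin\Sigma_\lambda\}\,d\lambda\le Cq^{-cn}$ and*
$$\nu\{s\in\Sigma_\lambda:\|F_s(\lambda_i)-y_i\|\le q^{-L_i}\ \forall i\}\le Cq^{C_0\delta n-\sum_i\alpha_iL_i}.\tag{12}$$
*This holds for all $y_i$ and all integers $0\le L_i\le n$ with $\sum_i\alpha_iL_i\le h_*n$. Here $C_0=\Gamma(r+1)$, and $c,C$ depend only on $q$, $\Gamma$, $\delta$, $J$ and the compact sets defining separation.*

*Proof:* There are polynomially many vectors $(L_i)$, so we may treat each separately and intersect the resulting sets. Fix one, together with $g$ and a value of $s^{g-1}$. Let $\nu_0$ be the conditional law of $s^g$, restricted to the strings that satisfy (11) for this $g$. Let $\omega_i$ correspond to $(J_i,L_i)$, and put
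$$W_i(j)=q^{-h_gj}\prod_{i'\le i}\omega_{i'}(j).$$
In mode $i$, partition the range of $F^g$ into cubes of diameter $q^{-L_i}$. An *$i$-cell* is a set of strings obtained by prescribing the cubes containing $F_s^g(\lambda_1),\dots,F_s^g(\lambda_i)$.

We construct successive restrictions $\nu_i$, depending on $\lambda_1,\dots,\lambda_i$, such that
$$\nu_i([w]\cap Q)\le q^{(i+1)\delta n}\max_{j\ge\ell(w)}W_i(j)\tag{13}$$
for every $w$ and every $i$-cell $Q$. For $i=0$, this follows from (11).

For the inductive step, apply Lemma 4 in the variable $\lambda_i$ to the restriction of $\nu_{i-1}$ to each $[w]\cap Q$, where $Q$ is an $(i-1)$-cell. Since $\omega_i$ is nondecreasing, we may take $K=q^{i\delta n}\max_{j\ge\ell(w)}W_i(j)$. Deleting all crowded strings gives (13). For each length of $w$, the sets $[w]\cap Q$ are disjoint, so the average deleted mass is at most $C(n+1)q^{-cn}$.

Because $\alpha_ih_g/h_*\le1$, for $j<n$ we have
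$$W_r(j)\le q^{-h_gj}\prod_iq^{(j\bar\chi_i-L_i)\alpha_ih_g/h_*}\le q^{-(h_g/h_*)\sum_i\alpha_iL_i}.$$
The last bound also holds for $W_r(n)=q^{-h_gn}$.

Let $\Sigma_\lambda$ consist of the strings that survive in every layer. The event in (12) confines each $s^g$ to $O(1)$ cells, determined by the $y_i$. Multiplying the conditional bounds (13), with $w$ empty, over all $g$ proves (12). ∎

## Appendix C: Proof of Lemma 2

### A. The Ensemble of Summaries

Choose $a_i'>a_i$ with $\sum_im_ia_i'<1$. Every $\lambda$ with $\sum_im_i\chi_i<1$ lies in the interior of a rational box $J^0$ for which, with some integer $p\ge1000$ and rational $0<\gamma<0.02$,
$$(1+\gamma)\max\Big\{\sum_im_ia_i',\ \sum_im_i\bar\chi_i\Big\}\le1-\frac1p.\tag{14}$$
By increasing $p$, we can also ensure that, at $\lambda$,
$$\beta(\mathcal I)-1/p>X(\mathcal I)\quad\text{for all }\mathcal I\ne\emptyset.\tag{15}$$
There are countably many choices of $(J^0,p,\gamma)$. We fix one and prove the lemma for almost every reader with $\lambda\in J^0$ satisfying (15).

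Let $\bar\nu$ be the uniform law on infinite strings. Let $\nu$ be obtained from it by placing a fixed token at every index $j\equiv-1\pmod p$. We call these indices *frozen*.

Let $\mathcal P_1$ have $128$ classes whose sizes differ by at most one. Obtain each later partition by splitting one class in two. Let $B=B_{s,t}$ be the first coordinate of the vector of class sums $\Delta^1_{s,t}$. We record the direction of $\Delta_{s,t}$ by the ratio $\Delta_{s,t}/B_{s,t}$.

Let $\mathcal U$ be the set of series $U\in\mathbb Z^{128}[[z]]$ with the following properties:

- $U(0)\ne0$.
- Each coefficient is zero or a difference of two unit vectors.
- The coefficients vanish on some residue class modulo $p$.

This set is compact in the product topology. We write $U_1$ for the first coordinate of $U$. The next lemma prevents different class strings from having the same direction.

**Lemma 6.** *For $\nu\times\bar\nu$-almost every $(s,t)$, we have $B\ne0$ and $BU-U_1\Delta^1\ne0$ for every $U\in\mathcal U$.*

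*Proof:* Clearly $B\ne0$ almost surely. Suppose $BU=U_1\Delta^1$, and let $j_0$ be the order of $\Delta^1$ at zero. Then $\varphi\Delta^1=z^{j_0}U$ for a scalar formal power series $\varphi$ with $\varphi_0\ne0$.

If $\varphi$ is constant, the coefficients of $\Delta^1$ vanish on a residue class, which has probability zero. Otherwise, let $l\ge1$ be the smallest positive index with $\varphi_l\ne0$. It suffices to exclude each fixed $l$.

Condition on the sets of indices at which $s$ and $t$ lie in the first class. This determines $B$. Since $\varphi B$ has coefficients in $\{0,\pm1\}$, there are at most $3^n$ possibilities for $\varphi$ modulo $z^n$. Fix one.

Call an index *free* if it is not frozen and neither token there is in the first class. At free indices, the classes of $s$ and $t$ are conditionally independent. Since $q\ge20000$, each class has unconditional probability below $0.0079$ and conditional probability at most $\pi=1/126$.

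Partition the indices into pairs $(j,j+l)$ with $\lfloor j/l\rfloor$ even. We have $\frac12(1-4\cdot0.0079)-1/p>0.48$. By the law of large numbers, almost surely at least $0.48n$ pairs below $n$ have both indices free, for all large $n$.

Reveal the pairs in increasing order of $j$, writing $\Delta_j^1$ for the coefficient of $z^j$. The coefficient of $z^{j+l}$ in $\varphi\Delta^1$ is
$$\varphi_0\Delta^1_{j+l}+y,\qquad y=\varphi_l\Delta_j^1+(\text{terms already revealed}).$$
It must have at most two nonzero entries. For a free pair, $\Pr(y=0)\le\pi$. If $y\ne0$, then $y$ must have at most four nonzero entries. In addition, the two classes at $j+l$ must coincide, or one of them must lie in the support of $y$. This has probability at most $9\pi$.

Each free pair therefore passes with conditional probability at most $10\pi<0.08$. The union bound is $3^n(0.08)^{0.48n}<0.9^n$, which tends to zero. ∎

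### B. Charts

A *chart* is a triple $(w,w',J)$, where $w,w'$ have a common length $n_0$, $\nu[w]>0$, and $J\subset J^0$ is a rational box. We require discs $\Omega_i\supset J_i$ as in Appendix B, and a constant $c>0$, with the following property. Every series $\Delta^1$ with coefficients in $\{0,\pm1\}^{128}$ that agrees with $\Delta^1_{w,w'}$ modulo $z^{n_0}$ satisfies
$$|B|\ge c\ \text{ on each }\Omega_i,\qquad BU-U_1\Delta^1\ne0\ \text{ for all }U\in\mathcal U.\tag{16}$$
There are countably many charts.

The sets $[w]\times[w']\times J$ cover almost every $(s,t,\lambda)$ with $\lambda\in J^0$. Indeed, a nonzero $B$ has countably many zeros, so $B(\lambda_i)\ne0$ for almost every $\lambda$. Moreover, by Lemma 6 and compactness of $\mathcal U$, all the series $BU-U_1\Delta^1$ are already nonzero modulo a common power of $z$. Long strings $w,w'$ and small discs then give (16).

### C. Counting Successful Summaries

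Fix a chart. We use a frequency decomposition in the spirit of [14]. Choose a Schwartz function $\phi$ on $\prod_i\mathbb K_i$ whose Fourier transform is even and takes values in $[0,1]$. Let $\hat\phi=1$ when $\max_i|\xi_i|\le1/2$, and $\hat\phi=0$ when $\max_i|\xi_i|\ge1$. Define
$$\hat\phi_n(\xi)=\hat\phi\big((q^{-a_i'n}\xi_i)_i\big),\qquad\psi_n=\phi_n-\phi_{n-1}.$$
For $t\in[w']$ and $n_0\le n\le k\le\infty$, with $n$ finite, put
$$Z_{k,n}(t)=\int_{[w]}\phi_n(\mathbf E_{s_{<k}}-\mathbf E_t)\,d\nu(s).$$
This is a function of the reader, which we measure in the norm $\|Z\|_*=\int_J\mathbb E_v|Z|\,d\lambda$. We claim that, uniformly in $t$ and $k\ge n>n_0$,
$$\|Z_{k,n}(t)-Z_{k,n-1}(t)\|_*\le Cq^{-cn}.\tag{17}$$

Condition on $[w]$ and on the tokens of index at least $n$. It suffices to prove a uniform bound for the resulting law of $s_{<n}$, which we also denote by $\nu$ while proving (17). Write $s$ for the corresponding string of length $k$, and set $F_s=\Delta_{s,t}/B_{s,t}$.

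*The hypotheses of Lemma 5.* If the first-layer strings of $s,s'$ first differ at $j$, then $\Delta^1_{s',t}-\Delta^1_{s,t}=z^jU$. The frozen indices ensure that $U\in\mathcal U$. We have
$$z^{-j}(F^1_{s'}-F^1_s)=\frac{B_{s,t}U-U_1\Delta^1_{s,t}}{B_{s,t}B_{s',t}}.$$
By (16), these maps lie in a fixed compact set that omits zero.

For $g\ge2$, fixing $s^{g-1}$ fixes $B$. The corresponding quotient is $U/B$, where the coefficients of $U$ have entries in $\{0,\pm1\}$ and $U(0)\ne0$. Thus every layer is separated, uniformly in $n$, $k$, $t$ and the conditioning.

Let $\eta_g$ be the entropy of the $\mathcal P_g$-class of a uniform token, given its $\mathcal P_{g-1}$-class. Then $\sum_g\eta_g=1$ and $\eta_g\le\log128<0.49$. Take
$$h_g=(1-1/p)\eta_g,\qquad\alpha_i=(1+\gamma)m_i.$$
We have $\alpha_i\eta_g\le1$, and (14) gives the other condition on the weights. Since $\nu$ is a product measure, Hoeffding's inequality shows that (11) fails with exponentially small probability. Lemma 5 therefore supplies sets $\Sigma_\lambda$, independent of $(v,b)$, whose complements have average mass at most $Cq^{-cn}$.

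*Strings outside $\Sigma_\lambda$.* By (4) and (16), the Gaussian vector $\mathbf E_s-\mathbf E_t$ has uniformly bounded density. Hence $\mathbb E_v|\psi_n(\mathbf E_s-\mathbf E_t)|\le C\|\psi_n\|_{L^1}\le C$. These strings contribute at most $Cq^{-cn}$ to (17).

*Strings inside $\Sigma_\lambda$.* Let $Y=\sum_{s\in\Sigma_\lambda}\nu(s)\psi_n(\mathbf E_s-\mathbf E_t)$. Fourier inversion and the Gaussian characteristic function give
$$\mathbb E_v|Y|^2\le C\sum_{s,s'\in\Sigma_\lambda}\nu(s)\nu(s')\iint|\hat\psi_n(\xi)|\prod_ie^{-\frac12\|\bar\xi_i\Delta_{s,t}(\lambda_i)-\bar\xi_i'\Delta_{s',t}(\lambda_i)\|^2}d\xi'\,d\xi.$$
We have dropped $\hat\psi_n(\xi')$ and the factor due to $b$, both of modulus at most one.

At $z=\lambda_i$, consider the linear map that sends $x$ to $x$ minus $F_{s'}$ times the first class sum of $x$. It has bounded norm, annihilates $\Delta_{s',t}$, and sends $\Delta_{s,t}$ to $B_{s,t}(F_s-F_{s'})$. Therefore
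$$\operatorname{dist}(\Delta_{s,t},\mathbb K_i\Delta_{s',t})\ge c\|F_s-F_{s'}\|.$$
Since also $\|\Delta_{s',t}(\lambda_i)\|\ge c$, integration in $\xi'$ leaves at most
$$C\prod_ie^{-c|\xi_i|^2\|F_s(\lambda_i)-F_{s'}(\lambda_i)\|^2}.$$

For $\xi$ in the support of $\hat\psi_n$, take $L_i=\lfloor\log\max\{1,|\xi_i|\}\rfloor\le a_i'n$. This vector is allowed in (12), by (14). Sum over $s'$ by dividing the range of $F_{s'}(\lambda_i)$ into cubes of diameter $q^{-L_i}$. The Gaussian weights have a bounded sum over these cubes. When $|\xi_i|\le1$, this uses the boundedness of $F$. We obtain
$$\mathbb E_v|Y|^2\le Cq^{C_0\delta n}\int_{\operatorname{supp}\hat\psi_n}\prod_i\max\{1,|\xi_i|\}^{-(1+\gamma)m_i}d\xi\le Cq^{C_0\delta n-\gamma n\min_ia_i'}.$$
The last step holds because some $|\xi_i|\ge\frac12q^{a_i'(n-1)}$ on the support. Choosing $\delta$ small proves (17).

By (17), $Z_{\infty,n}(t)$ converges in $\|\cdot\|_*$ to a limit $Z(t)$, exponentially and uniformly in $t$. We take the pointwise limit superior as a jointly measurable version. Each $Z_{\infty,n}$ is continuous in $t$ for this norm, so **$t\mapsto Z(t)$ is continuous for $\|\cdot\|_*$**.

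The Lipschitz constant of $\phi_n$ is at most $Cq^{2n}$, which gives $\|Z_{k,n}-Z_{\infty,n}\|_*\le Cq^{2n-ck}$. Take $n$ to be a small fixed fraction of $k$, and sum (17) from $n$ to $k$. This yields
$$\sup_{t\in[w']}\|Z_{k,k}(t)-Z(t)\|_*\le Cq^{-ck}.$$
Consequently, for almost every reader with $\lambda\in J$, we have $Z_{k,k}(t)\to Z(t)$ for source-almost every $t\in[w']$.

If (5) fails for every $s$ along an unbounded sequence of lengths $k$, then $Z_{k,k}(t)\to0$ along that sequence. This follows from the rapid decay of $\phi$ and from $a_i'>a_i$. It remains to show that almost every reader has a chart in which $Z\ne0$ with positive source probability.

### D. The Limit Is Nonzero

We first consider uniformly random texts. Let $\mu$ and $\bar\mu$ be the laws of the embedding under $\nu$ and $\bar\nu$. Gaussian integration gives
$$\mathbb E_v\int|\hat\mu|^2=C\iint\prod_i\|\Delta_{s,s'}(\lambda_i)\|^{-m_i}\,d\nu(s)\,d\nu(s').$$
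On the first $n$ tokens, $\nu\le q^{n/p}\bar\nu$. After enlarging $K$, the event in (9) is contained in an event that depends only on these tokens. Thus (9) holds for $\nu$ with $\beta-1/p$ in place of $\beta$.

Classifying strings as in Appendix A and using (15), we bound the last integral by $C\sum_{(n_i)}q^{-c\max_in_i}<\infty$. The same argument applies to $\bar\nu$. Hence $\mu$ and $\bar\mu$ almost surely have $L^2$ densities $f$ and $\bar f$.

Next we show that $\int f\bar f>0$, by a density argument of the type in [15]. Let $O=\{\bar f>0\}$, which we may take to be bounded. The measure $\bar\mu$ is the average of its images under the maps
$$x\mapsto\sum_{j<n}M^jv(s_j)+M^nx.$$
Each of these maps therefore sends $O$ into $O$, up to a null set. It follows that, for every infinite $s$, the set $O$ occupies a fixed positive fraction of the axis-parallel box centered at $\mathbf E_s$ with sides $C|\lambda_i|^n$.

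The strong density theorem [16] states that, at almost every point outside a measurable set, the set has density zero along shrinking axis-parallel boxes. So Lebesgue-almost every point of the form $\mathbf E_s$ belongs to $O$. Since $\mu$ is carried by such points, $\int f\bar f>0$.

Let $f_w$ and $\bar f_{w'}$ be the densities of the images of $\nu|_{[w]}$ and $\bar\nu|_{[w']}$. The formula
$$\iota([w]\times[w'])=\int f_w\bar f_{w'}$$
defines a finite nonzero measure on pairs of infinite strings. By Plancherel's and Fubini's theorems, applied on cylinders,
$$d(\mathbb E_v\iota)(s,t)=C\prod_i\|\Delta_{s,t}(\lambda_i)\|^{-m_i}\,d\nu(s)\,d\bar\nu(t).$$
For almost every $\lambda$, the charts whose boxes contain $\lambda$ cover $\nu\times\bar\nu$-almost every pair. They therefore almost surely carry $\iota$. Thus almost every reader has a chart with $\lambda\in J$ and
$$0<\int f_w\bar f_{w'}=\lim_n\int_{[w']}Z_{\infty,n}(t)\,d\bar\nu(t)=\int_{[w']}Z(t)\,d\bar\nu(t).\tag{18}$$
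The first equality uses $\phi_n*f_w\to f_w$ in $L^2$. The second holds almost everywhere by the summability of (17).

Finally, let $\mathcal N$ be the set of readers under consideration for which $Z=0$ source-almost everywhere in every chart with $\lambda\in J$. For each chart, the function
$$t\mapsto\|1_{\mathcal N}Z(t)\|_*$$
is continuous on $[w']$. It vanishes source-almost everywhere by Fubini's theorem. Since the source has full support, it vanishes everywhere on $[w']$. Integrating against $\bar\nu$ contradicts (18) unless $\mathcal N$ is null. This proves Lemma 2. ∎

## Appendix D: Proof of Theorem 2

Let $Q_L$ be the cube containing $\mathbf E_T$ in a grid of side $q^{-L}$. As in [8],
$$NR_S(D)=H(Q_L)+O(1).$$
For the upper bound, output a fixed representative text from each occupied cube of diameter $\sqrt D$. For the lower bound, the grid indices of $\mathbf E_T$ and $\mathbf E_S$ differ by an integer vector with bounded second moment, so $H(Q_L\mid S)=O(1)$. We may round $L$ to an integer.

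Given $T_{<j}$, mode $i$ lies in a set of diameter $Cq^{-j\chi_i}$. Hence
$$H(Q_L)\le H(T_{<j})+\sum_im_i(L-j\chi_i)^++O(1).$$
Taking $j=\lceil uL\rceil$ in (3) gives $H(Q_L)\le(\kappa(h)+o(1))L$.

For the reverse inequality, we apply Lemma 5 to $F_s=G_s$ and the law $\nu$ of $\mathbf T_{<n}$. Start from the trivial partition and split one class at each step. Every layer is separated, since the relevant quotients have coefficient entries in $\{0,\pm1\}$ and a nonzero constant term. Let $h_g$ be the difference between the entropy rates of $\mathbf T^g$ and $\mathbf T^{g-1}$. Then $\sum_gh_g=h$ and $0\le h_g\le\log2\le h/2$.

We check that (11) holds with probability tending to one. Apply the Shannon–McMillan–Breiman theorem to the time reversals of the two class processes. With probability tending to one,
$$\big|\log\nu(s^g_{\ge j}\mid s^{g-1}_{\ge j})+h_g(n-j)\big|\le\delta n/3\quad\text{for all }j\le n.$$
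For each $j$, Markov's inequality for the likelihood ratio shows that, except with probability $q^{-\delta n/3}$,
$$\nu(s^g_{\ge j}\mid s^g_{<j},s^{g-1})\ge q^{-\delta n/3}\,\nu(s^g_{\ge j}\mid s^{g-1}_{\ge j}).$$
Dividing $\nu(s^g\mid s^{g-1})$ by the left side gives (11).

Fix a small rational box $J$ and rational weights $0\le\alpha_i\le m_i$ with $\sum_i\alpha_i\bar\chi_i\le h$. Then $\alpha_ih_g\le h$. Take $n=C_1L$, where the integer $C_1\ge m/h$ satisfies $C_1\chi_i\ge1$ throughout $J$. Replacing $T$ by $\mathbf T_{<n}$ changes $H(Q_L)$ by $O(1)$. Lemma 5 gives (12) for all $0\le L_i\le L$. Its losses are summable in $L$, so $\nu(\Sigma_\lambda)\to1$ for almost every $\lambda\in J$.

Classify pairs $s,s'\in\Sigma_\lambda$ by the largest integers $L_i\in[0,L]$ with $\|\Delta_{s,s'}(\lambda_i)\|\le Cq^{-L_i}$. The embeddings of such a pair share a grid cube with probability at most $C\prod_iq^{-\alpha_i(L-L_i)}$. By (12), the expected $\nu\times\nu$-mass of colliding pairs in $\Sigma_\lambda$ is at most
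$$CL^mq^{C_0\delta n-L\sum_i\alpha_i}.$$
By Markov's inequality and the Borel–Cantelli lemma, the same bound with $L^{m+2}$ holds for almost every reader and all large $L$.

Shannon entropy is at least the negative logarithm of the collision probability. Applying this conditionally on $\Sigma_\lambda$ gives
$$\liminf_{L\to\infty}\frac{H(Q_L)}L\ge\sum_i\alpha_i-C_0C_1\delta.$$
Let $\delta\to0$ along a sequence, and then take the supremum over rational boxes containing $\lambda$ and rational weights. By (3), this supremum is $\kappa(h)$, which proves (8). ∎
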